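# Recovery of Disorder from a Single Observable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brézin and Zee computed the correlations of a random hermitean matrix which depends on $d$ external parameters. We ask whether one observable, known exactly as a function of the parameters in one sample, identifies that sample. The size of the matrix is fixed. The kinetic term is known, isotropic, of power growth, and strong enough to make the samples twice differentiable. The answer then changes at $d=4$. For $d\ge4$, the trace of any non-quadratic analytic function of the matrix almost surely determines the matrix, up to a sign, a scalar shift and a constant unitary or antiunitary change of basis. Neither the function nor the size of the matrix need be known. For $d\le3$, even the complete spectrum is not enough. More generally, for $d\ge4$, any unknown analytic function of an $n$-component field which depends on all $n$ directions determines both itself and the field up to one rigid motion, provided the smoothness exceeds an explicit bound depending on $n$ and $d$.

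## I. Introduction

Brézin and Zee [1] considered hermitean matrices $\varphi$ which vary with one or several "times", a history being weighted by a general kinetic term and a potential. Their correlation functions give the covariance of any quantity $\operatorname{Tr}a(\varphi(t))$, such as a conductance or a Green's function. Related work on parametric correlations [2,3] and on the geometry of the eigenvectors [4] also deals with ensemble statistics. Here we ask about an individual sample. Does its pattern of fluctuations, a single real function of $t$, tell us which sample it is?

Let $t$ range over the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with $dt$ of total mass one. Let $\varphi(t)\in\mathbb R^n$. For $N$ by $N$ hermitean matrices, $n=N^2$ and $\langle x,y\rangle=\operatorname{Tr}xy$. The ensemble is

$$P(\varphi)=\frac1Z\exp\Big(-\int dt\,\big[\tfrac12\langle\varphi,K\varphi\rangle+V(\varphi)\big]\Big).\tag{1.1}$$

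Here $V$ is continuous and bounded below. The kernel $K$ is a positive even Fourier multiplier with

$$K(k)=|k|^{2s}\big(1+c_0|k|^{-2}+O(|k|^{-3})\big),\qquad \nu\equiv s-d/2>0 .\tag{1.2}$$

Examples are $(m^2-\Delta)^s$ and positive monic polynomials in $-\Delta$. The samples are of class $C^\rho$ for every $\rho<\nu$.

Our statements involve only the null sets of (1.1), and these do not depend on $V$. We therefore set $V=0$, so that the components of $\varphi$ are independent Gaussian fields with spectral density $1/K$. Adding a smooth deterministic term $H_0(t)$ does not change the null sets either, so the results apply equally to $H=H_0+\varphi$.

Call a continuous function $F:\mathbb R^n\to\mathbb R$ an *observable* if it is real analytic outside an algebraic set of codimension at least two, and if there is no $v\ne0$ with $\partial_vF\equiv0$. The component of $\varphi$ along such a $v$ would plainly be invisible. A single eigenvalue of a hermitean matrix is an observable, and so is $|x|^2$.

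For $d\ge4$ we define in Section II, for each $n$, a set of *typical* fields. It has probability one and does not depend on any observable. Throughout, $D$ is a non-empty connected open subset of $\mathbb T^d$, as small as we like. A rigid motion means an affine isometry. We obtain the following results.

**(1.)** *Let $d\ge4$ and $\nu>2$, and let $N$ be arbitrary. Let $a$ be real analytic on $\mathbb R$ and not a polynomial of degree $\le2$. Almost every hermitean field $\varphi$ has the following property. Suppose that $\tilde a$ is another such function, that $\tilde\varphi$ is a typical hermitean field of any size $\tilde N$, and that $\operatorname{Tr}\tilde a(\tilde\varphi)=\operatorname{Tr}a(\varphi)$ on $D$. Then $\tilde N=N$, and on $D$*

$$\tilde\varphi=\pm U\varphi U^\dagger+c\qquad\text{or}\qquad\tilde\varphi=\pm U\varphi^TU^\dagger+c,\tag{1.3}$$

*with a constant unitary $U$ and a real constant $c$. Moreover $\tilde a(\pm x+c)=a(x)$.*

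**(2.)** *Let $d\ge4$, and let $F$ be an observable on $\mathbb R^n$. Assume one of the following.*

- *(i) $\binom{d+r}{d}\ge n+2$ for some positive integer $r<\nu-1$.*
- *(ii) $\nu>2$, and at some point of analyticity every eigenvalue of $(\nabla^2F)^2$ has multiplicity less than $d$.*

*Almost every $\varphi$ has the following property. If $\tilde F$ is an observable on any $\mathbb R^{\tilde n}$, $\tilde\varphi$ is typical, and $\tilde F(\tilde\varphi)=F(\varphi)$ on $D$, then $\tilde n=n$ and there is a rigid motion $T$ with*

$$\tilde\varphi=T\varphi\ \text{ on }D,\qquad \tilde F\circ T=F.\tag{1.4}$$

Thus any typical field and observable which reproduce the record are the true ones, up to $T$. Case (i) places no further condition on $F$. For instance, when $d\ge4$ and $\nu>2$, the modulus of a complex field determines the field up to a constant phase and complex conjugation.

**(3.)** *Let $d\le3$ and $\nu>\max(0,d/2-1)$. Let $\mathsf G$ be the unitary group acting on hermitean matrices, or the orthogonal group acting on real symmetric matrices or on vectors. Let $\mathcal R$ be the set of matrices with simple spectrum, or of non-zero vectors. Let $\mathcal G$ be any set of fields of probability one. Then almost every $\varphi$ has the following property. Every smooth $R:\mathbb T^d\to\mathsf G$ which is locally constant near $\{t:\varphi(t)\notin\mathcal R\}$ is a $C^1$ limit of maps $R':\mathbb T^d\to\mathsf G$ with $R'\varphi\in\mathcal G$.*

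The fields $R'\varphi$ and $\varphi$ have the same invariants at every $t$. For $N\ge2$, choose $R$ equal to the identity outside a small ball about $t_1\in D$, and such that it changes the distance $|\varphi(t_1)-\varphi(t_2)|$ for some other $t_2\in D$. Then no rigid motion relates $R'\varphi$ to $\varphi$ on $D$ once $R'$ is close to $R$. So (1.) fails for $d\le3$, whatever meaning is given to "typical". For $\nu>2$ and $N\ge2$, *a non-quadratic analytic trace determines the matrix if and only if there are at least four times.*

The origin of the number four is simple. At short wavelengths $F(\varphi)$ sees only the component of $\varphi$ along $g=\nabla F(\varphi)$. The turning of $g$ changes the power spectrum by a relative amount of order $|k|^{-2}$. One sample can reveal such a change when $\sum_k|k|^{-4}$ diverges.

This count is familiar in spatial statistics, where the closest earlier results are found. The mass $m$ of a directly observed scalar Gaussian field with kernel $(m^2-\Delta)^s$ can be identified from one sample exactly when $d\ge4$. See Stein [5], Zhang [6] and Anderes [7], and [8] for the borderline dimension. From these works we take the idea of measuring the first subleading term of the covariance. Leading order quadratic variations have been used to recover a deformation of the parameter space [9], and to invert a nonlinear observation having at least as many components as the hidden process [10]. For deterministic families of matrices the spectrum does not fix the family up to a constant change of basis, and further invariants are needed [11]. We have not found earlier results in which a hidden field with arbitrarily many components, and the unknown function through which it is seen, are recovered from one scalar record.

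We should state the limits of these results. They concern exact data, and we claim no stability against noise. For $d\ge4$ we do not settle the range $\nu\le2$, which includes the exponential covariance of [1]. Nor do we know whether the smoothness in (i) must grow with $n$.

In Section II we extract local information from one sample. In Section III we show that any observable determines the metric $\langle\partial_l\varphi,\partial_m\varphi\rangle$, and in Section IV we deduce (2.). Section V proves (3.). The Appendix derives (1.) from (2.). The Gaussian Poincaré inequality and the theorems of Kakutani and of Cameron and Martin may be found in [12].

## II. SHORT DISTANCE BEHAVIOR OF ONE SAMPLE

In Sections II–IV we take $d\ge4$ and $\nu>1$. A field will be called typical if it lies in $C^\rho$ for all $\rho<\nu$ and satisfies the almost sure limit relations obtained in the proofs of (A) and (C) below. The fields $\varphi$ and $\tilde\varphi$ are typical, and nothing is assumed about their joint distribution.

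We begin with the leading order. Let $1\le q<\nu$ be an integer. An *expression of order $q$* on an open set is a function

$$u(t)=\Phi\big(c(t),\nabla^q\varphi(t)\big),$$

where $\Phi(c,y)$ is smooth, $y=(y_\beta)_{|\beta|=q}$, and $c$ is a vector function of class $C^\rho$ for some $\rho>\nu-q$. Both $\Phi$ and $c$ may depend on the sample, and $c$ may contain lower derivatives of $\varphi$. The *symbol* of $u$ is

$$\sigma_u(t,\xi)=\sum_{|\beta|=q}\xi^\beta\,\frac{\partial\Phi}{\partial y_\beta}\in\mathbb R^n,\qquad\xi\in\mathbb R^d .\tag{2.1}$$

**(A)** *Let $u,v$ be expressions of order $q$ in $\varphi$, and $\tilde u,\tilde v$ expressions of order $q$ in $\tilde\varphi$. If $u=\tilde u$ and $v=\tilde v$ on an open set, then $\langle\sigma_u,\sigma_v\rangle=\langle\sigma_{\tilde u},\sigma_{\tilde v}\rangle$ there, for all $\xi$.*

To see this, take a real $\psi\in C_c^\infty(\mathbb R^d)$ whose moments of order $\le s+1$ vanish, and put $\psi_\epsilon=\epsilon^{-d}\psi(\cdot/\epsilon)$. At a fixed $t$ consider the Gaussian vectors

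$$\zeta_\beta(\epsilon)=\epsilon^{q-\nu}\,\psi_\epsilon*\partial^\beta\varphi(t),\qquad|\beta|=q .$$

Their covariances are Riemann sums. As $\epsilon\to0$ they tend to $\int|\hat\psi|^2\xi^{\beta+\beta'}|\xi|^{-2s}d\xi$ times the identity. The covariance of $\zeta(\epsilon)$ with any fixed Fourier mode tends to zero, so $\zeta(\epsilon)\to0$ weakly in $L^2$.

We can therefore choose $\epsilon_i\to0$, independently of $t$ and $n$, so that the covariances between $\zeta(\epsilon_i)$ and $\zeta(\epsilon_{i'})$ are at most $2^{-i'}$ in modulus for $i<i'$. By Wick's theorem, $I^{-1}\sum_{i\le I}\zeta(\epsilon_i)\otimes\zeta(\epsilon_i)$ has variance $O(1/I)$. It converges almost surely to the limiting covariance as $I$ runs through the squares. We require this of a typical field for all $q$, all rational $t$, and a countable family of $\psi$ specified below.

Now $z=(c,\nabla^q\varphi)$ is of class $C^\rho$ for non-integer $\rho<\nu-q$. Let $z_0$ be its Taylor polynomial of degree $\lfloor\rho\rfloor$ at $t$. Within distance $O(\epsilon)$ of $t$,

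$$\Phi(z)=\Phi(z_0)+D\Phi(z(t))(z-z_0)+O\big(\epsilon^{\rho+\min(\rho,1)}\big).$$

Take $\rho$ close to $\nu-q$. The error is then $o(\epsilon^{\nu-q})$, and so are the convolutions of $\psi_\epsilon$ with $\Phi(z_0)$, $z_0$ and $c$. Hence

$$\frac1I\sum_{i\le I}\epsilon_i^{2q-2\nu}\,|\psi_{\epsilon_i}*u(t)|^2\longrightarrow\int|\hat\psi(\xi)|^2\,|\sigma_u(t,\xi)|^2\,|\xi|^{-2s}d\xi .\tag{2.2}$$

The left side depends only on the function $u$. For $\psi$ we take a fixed high power of the Laplacian applied to $\psi_0(x/L)\cos(\xi_0\cdot x)$, with $\psi_0$ a bump, $L$ a positive integer and $\xi_0\ne0$ rational. As $L\to\infty$ the normalized weight in (2.2) concentrates at $\pm\xi_0$. Since $|\sigma_u|^2$ is even in $\xi$, we get $|\sigma_u|=|\sigma_{\tilde u}|$ at rational $(t,\xi)$. Continuity and polarization give (A).

The next statement is a version of the "true roughness" of Gaussian paths [13].

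**(B)** *If a polynomial in $\nabla\varphi$, with coefficients of class $C^\rho$ for some $\rho>\nu-1$, vanishes on an open set, then its coefficients vanish there. If an analytic function $G$ on a connected domain satisfies $G(\varphi)=0$ on a non-empty open set, then $G\equiv0$.*

Indeed, (A) with $\tilde u=0$ shows that the derivatives of the polynomial with respect to $\nabla\varphi$ also vanish. The first claim follows by induction on the degree. Applied to $\langle\nabla G(\varphi),\partial_1\varphi\rangle=0$, it gives $\nabla G(\varphi)=0$. By iteration all derivatives of $G$ vanish at $\varphi(t)$, which proves the second claim.

We now go two orders further. It is here that we need four times.

**(C)** *Let $0\le|\alpha|<\nu-1$, $Y=\partial^\alpha\varphi$ and $\tilde Y=\partial^\alpha\tilde\varphi$. Suppose that $G(Y)=\tilde G(\tilde Y)$ on an open set, with $G$ and $\tilde G$ smooth. Put $g=\nabla G(Y)$ and $\tilde g=\nabla\tilde G(\tilde Y)$. Then on that set*

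$$\langle\partial_lg,\partial_mg\rangle=\langle\partial_l\tilde g,\partial_m\tilde g\rangle\qquad(l\ne m).\tag{2.3}$$

Write $\bar s=s-|\alpha|$ and $\bar\nu=\nu-|\alpha|>1$. The spectral density of $Y$ is $S(k)=k^{2\alpha}/K(k)=O(|k|^{-2\bar s})$. Define

$$\Sigma(k)=k^{2\alpha}|k|^{-2s},\qquad w(k)=|k|^{4-d+2s-4|\alpha|}\,\partial_l\partial_m\Sigma(k).$$

The weight $w$ is odd in $k_l$, odd in $k_m$, and even in the other variables. It does not vanish identically, because $|k|^{2s+4}\partial_l\partial_m\Sigma$ is a non-zero monomial plus a polynomial multiple of $|k|^2$.

For $\Psi\in C_c^\infty(\mathbb T^d\times\mathbb R^n)$ put $f=\Psi(t,Y)$, $b=\nabla_y\Psi(t,Y)$, and

$$Z_j=\sum_{2^j<|k|\le2^{j+1}}w(k)K(k)|\hat f(k)|^2\equiv\int f\,T_jf .$$

The multiplier $T_j$ has norm $O(2^{j(2+2\bar\nu)})$. We will show that there are $\kappa>0$, an integer $A$ and numbers $\varepsilon_J\to0$ with

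$$\mathbb E\,\Big|\frac1J\sum_{j\le J}Z_j-\kappa\int\langle\partial_lb,\partial_mb\rangle\Big|\le\varepsilon_J\|\Psi\|_{C^A}^2 .\tag{2.4}$$

We may suppose $\|\Psi\|_{C^A}\le1$. Fix $\delta>0$ so small that $2+2\bar\nu<4\bar\nu(1-\delta)$ and $\delta(\bar s+\bar\nu)<1$. For large $j$ put $L=2^{(1-\delta)j}$. Split $Y=Y_0+h$, where $Y_0$ contains the modes $|k|\le L$. Every $L^p$ norm of the random variable $h(t)$ is $O(L^{-\bar\nu})$.

Expanding in $h$, we write $f=f_0+f_1+f_2+f_3$. Here $f_0=\Psi(t,Y_0)$, and $f_1=\langle b_0,h\rangle$ with $b_0=\nabla_y\Psi(t,Y_0)$. The term $f_2$ is quadratic in $h$, and $|f_3|\le C|h|^3$. The derivatives of order $A-1$ of $f_0$ and $b_0$ are $O(L^{A-1})$ in every $L^p$. Their modes above $2^{j-1}$ therefore have total size $O(2^{-\delta j(A-1)})$. We take $A$ large enough to overcome the fixed powers of $2^j$ below, and neglect these modes.

*The conditional mean.* Given $Y_0$, the term $\int f_1T_jf_2$ is odd in $h$ and has mean zero. The terms of order four and higher in $h$ contribute $O(2^{j(2+2\bar\nu)}L^{-4\bar\nu})=o(1)$. What remains is

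$$\sum_{|p|\le2^{j-1}}|\hat b_0(p)|^2\sum_{2^j<|k|\le2^{j+1}}w(k)K(k)\,\frac{S(k+p)+S(k-p)}2 .\tag{2.5}$$

By (1.2) and Taylor's formula, for integer vectors $p$ with $|p|\le|k|/2$,

$$K(k)\frac{S(k+p)+S(k-p)}2=|k|^{2s}\Big[\Sigma+\tfrac12(p\cdot\nabla)^2\Sigma\Big](k)+O\big(|p|^3|k|^{2|\alpha|-3}\big).$$

In the bracket only $p_lp_m\partial_l\partial_m\Sigma$ has the parity of $w$. The inner sum in (2.5) is thus $\kappa_jp_lp_m+O(2^{-j}|p|^3)$. Here $\kappa_j$ is the sum over the shell of $w|k|^{2s}\partial_l\partial_m\Sigma$. This function is non-negative, non-zero and homogeneous of degree $-d$, so $\kappa_j\to\kappa>0$.

We have $\mathbb E\sum|p|^3|\hat b_0(p)|^2\le\mathbb E\|\nabla b_0\|_2\|\nabla^2b_0\|_2\le CL$, and $L2^{-j}\to0$. Also $\nabla b_0\to\nabla b$ in mean square, since $\bar\nu>1$. We conclude that

$$\mathbb E[Z_j\mid Y_0]\to\kappa\int\langle\partial_lb,\partial_mb\rangle\quad\text{in }L^1,\tag{2.6}$$

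uniformly in $\Psi$.

*The fluctuations.* The same expansion shows that the part of $f$ in the $j$-th shell has mean square $O(2^{-2j\bar\nu})$. Hence $\mathbb E\|T_jf\|_2^2\le C2^{j(4+2\bar\nu)}$. The gradient of $Z_j$ with respect to $Y$ is $2b\,T_jf$. For a symmetric set $\Lambda$ of modes, the Gaussian Poincaré inequality gives

$$\mathbb E\operatorname{Var}(Z_j\mid\text{modes outside }\Lambda)\le4\,\mathbb E\,\|S^{1/2}1_\Lambda(b\,T_jf)\|_2^2 .\tag{2.7}$$

Let $\mathbb E_i$ denote conditioning on the modes $|k|\le2^{i-1}$. Since $b$ is bounded, (2.7) yields for $i\ge j$

$$\mathbb E|Z_j-\mathbb E_iZ_j|^2\le C\,2^{-2\bar s(i-j)}\,2^{j(4-d)} .\tag{2.8}$$

For $d\ge4$ the last factor is at most one. The variable $X_i=Z_i-\mathbb E_iZ_i$ is orthogonal to all functions of the modes $|k|\le 2^{i-1}$. So for $i\ge j$,

$$|\mathbb EX_iX_j|=|\mathbb EX_i(Z_j-\mathbb E_iZ_j)|\le C2^{-\bar s(i-j)} .$$

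Thus $J^{-1}\sum_{j\le J}X_j$ has mean square $O(1/J)$.

It remains to compare $\mathbb E_jZ_j$ with $\mathbb E[Z_j\mid Y_0]$. The mean square of their difference is bounded by (2.7) with $\Lambda=\{L<|k|\le2^{j-1}\}$. Modes of $b$ with $|p|\le2^{j-1}$ do not contribute there. We may therefore subtract from $b$ a trigonometric approximation, leaving a function bounded by $C2^{-j}\|\nabla b\|_\infty$. The quantity $\|\nabla b\|_\infty$ has all moments, and the shell part of $f$ is $O(L^{-\bar\nu})$ in fourth moment. The bound becomes

$$CL^{-2\bar s-2\bar\nu}\,2^{-2j}\,2^{j(4+4\bar\nu)}=C\,2^{j(4-d)}\,2^{-2j[1-\delta(\bar s+\bar\nu)]}\to0 .$$

This proves (2.4).

*All $\Psi$ at once.* The quantity inside the modulus in (2.4) is a quadratic form $\mathcal E_J(\Psi,\Psi)$. A smooth $\Psi$ supported in a given box is a sum $\sum c_\iota\Psi_\iota$, where the $\Psi_\iota$ are real trigonometric monomials times a fixed cutoff and the $c_\iota$ decrease rapidly. By (2.4) and polarization, for large $A'$,

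$$\sum_{\iota,\iota'}(1+|\iota|)^{-A'}(1+|\iota'|)^{-A'}\,|\mathcal E_J(\Psi_\iota,\Psi_{\iota'})|\to0\quad\text{in }L^1 .$$

Choose one subsequence of $J$ along which this holds almost surely for all $n,\alpha,l,m$ and all integer boxes. Along it, $\mathcal E_J(\Psi,\Psi)\to0$ for every $\Psi$ simultaneously. This is our second requirement on a typical field.

Finally take $\Psi=\chi(t)G(y)$, with $\chi$ supported in the given open set and $G$ cut off away from the relevant values of $Y$. The $Z_j$ are the same for the two fields. Hence so is $\int\langle\partial_l(\chi g),\partial_m(\chi g)\rangle$. The terms in which $\chi$ is differentiated involve $g$ only through $|g|^2$. By (A) applied to $\partial_1G(Y)$, whose symbol is $\xi^\alpha\xi_1g$, we have $|g|=|\tilde g|$. So $\int\chi^2\langle\partial_lg,\partial_mg\rangle$ is the same for the two fields for every $\chi$, and (C) follows.

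We shall also use a standard fact.

**(D)** *A Gaussian field on a compact $q$-dimensional manifold (corners allowed), with Lipschitz samples and non-degenerate covariance at each point, almost surely misses any fixed countable union of submanifolds of codimension greater than $q$.*

For a compact piece of such a submanifold, an $\epsilon$-net of parameters has $O(\epsilon^{-q})$ points, and at each of them the field is within $C\epsilon$ of the piece with probability $O(\epsilon^{q+1})$. This proves (D). Since $1/K(k)>0$ for all $k$, distinct derivatives of $\varphi$ at distinct points are always jointly non-degenerate.

## III. FROM THE OBSERVABLE TO THE METRIC

Suppose now that $F(\varphi)=\tilde F(\tilde\varphi)$ on $D$, for two observables and two typical fields. We will show, assuming only $\nu>1$, that

$$\langle\partial_l\varphi,\partial_m\varphi\rangle=\langle\partial_l\tilde\varphi,\partial_m\tilde\varphi\rangle\quad\text{on }D,\text{ for all }l,m.\tag{3.1}$$

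Say that a quantity *agrees* if it takes the same value with and without tildes. Consider a ball $B\subset D$ and a finite list of pairs $(G,\tilde G)$, analytic on connected neighborhoods of $\varphi(B)$ and $\tilde\varphi(B)$, with $G(\varphi)=\tilde G(\tilde\varphi)$ on $B$. Put

$$H_G=\nabla^2G,\qquad M=\sum_GH_G^2,\qquad u^{p}_{lm}=\langle\partial_l\varphi,M(\varphi)^p\,\partial_m\varphi\rangle .$$

By (C) with $\alpha=0$, $u^1_{lm}$ agrees for $l\ne m$. For $l\ne m$, the symbol of $u^p_{lm}$ at the $l$-th unit vector is $M^p\partial_m\varphi$. Given any $m,m'$, choose $l$ different from both and apply (A) to $u^p_{lm}$ and $u^1_{lm'}$. By induction on $p$, we find that $u^p_{mm'}$ agrees for all $m,m'$ and all $p\ge2$.

By (B), the two fields avoid any given proper analytic subsets on a dense open set of times. We may thus shrink $B$ and the neighborhoods so that the ranks and eigenvalue multiplicities of $M$ and $\tilde M$ are constant. The distinct non-zero eigenvalues $\mu_i$ and their projections $\Pi_i$ are then analytic. Again by (B), we may arrange that $\Pi_i\partial_1\varphi\ne0$ on $B$, and likewise with tildes.

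Now $u^p_{lm}=\sum_i\mu_i^p\langle\partial_l\varphi,\Pi_i\partial_m\varphi\rangle$. A finitely supported measure on $(0,\infty)$ is determined by its moments of order $p\ge2$. Taking first $l=m=1$ and then general $l,m$, we obtain:

$$\mu_i(\varphi)\quad\text{and}\quad\langle\partial_l\varphi,\Pi_i\,\partial_m\varphi\rangle\quad\text{agree on }B.\tag{3.2}$$

If $M$ and $\tilde M$ are invertible, summation over $i$ gives (3.1) on $B$. We now show that the list can be enlarged until they are.

Fix any ball in $D$. Among all its sub-balls, and all lists containing $(F,\tilde F)$ and $(F^2,\tilde F^2)$, choose one which maximizes the sum of the generic ranks of $M$ and $\tilde M$. Shrink as above. By (3.2) we are allowed to add $\mu_i$ and $\mu_i^2$ to the list, and by maximality this does not reduce $\mathcal N=\ker M$. In view of

$$\nabla^2(G^2)=2G\,\nabla^2G+2\,\nabla G\otimes\nabla G,$$

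the functions $F$ and $\mu_i$ have zero derivative along $\mathcal N$.

We claim that $\mathcal N(x)$ does not depend on $x$. The argument starts as in the classical cylinder theorems [14]. The spaces $\mathcal N(x)$ are tangent to the fibres of the map $x\mapsto(\nabla G(x))_G$, which has constant rank. Let $v$ be a section of $\mathcal N$. Differentiating $H_Gv=0$ and using the symmetry of third derivatives, we get

$$\partial_vH_G=-H_G\,Dv=-(Dv)^TH_G .$$

For a fixed vector $z$, the vector $H_Gz$ therefore obeys a linear homogeneous equation along the flow of $v$. So $\mathcal N$ is locally constant on each fibre, and the fibres are locally affine.

Choose now a local section $v$ which is constant on the fibres. Such sections span $\mathcal N$. For small $\tau$ we have $\nabla G(x+\tau v(x))=\nabla G(x)$, and hence

$$H_G(x+\tau v)\,(1+\tau Dv)=H_G(x).$$

Let $E=\mathcal N(x)^\perp$, and let $W$ be the compression of $Dv(x)$ to $E$. The last identity gives, on $E$,

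$$M(x+\tau v)^{-1}=(1+\tau W)\,M(x)^{-1}(1+\tau W)^T .\tag{3.3}$$

The $\mu_i$ are constant along the fibre, so the trace of (3.3) does not depend on $\tau$. Its coefficient of $\tau^2$ is $\operatorname{Tr}WM^{-1}W^T$, and so $W=0$. Since $Dv$ vanishes on $\mathcal N$, all derivatives of $v$ lie in $\mathcal N$. This proves the claim.

A non-zero $v\in\mathcal N$ would now give $\partial_vF=0$ on an open set, and hence everywhere. This is excluded for an observable. Thus $M$ is invertible, and so is $\tilde M$. Every ball in $D$ contains a ball on which (3.1) holds, and by continuity it holds on $D$.

## IV. FROM THE METRIC TO THE DISORDER

Call $t\in D$ *settled* if near $t$ we have $d\tilde\varphi=O\,d\varphi$ for a constant linear isometry $O:\mathbb R^n\to\mathbb R^{\tilde n}$. By (B) this $O$ is unique. It is also onto, since $\tilde\varphi$ cannot stay in a hyperplane.

Near a settled point, $\tilde\varphi=T\varphi$ for a rigid motion $T$. By (B), $\tilde F\circ T-F$ vanishes on an open set. It then vanishes identically, because the singular sets have codimension at least two.

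To prove (2.) it is enough to show that every segment in $D$ with rational endpoints consists of settled points. Chains of such segments join all rational points of $D$, so $O$ is then the same at all of them, and continuity gives (1.4).

**Case (i).** We show by induction on the integer $q<\nu$ that

$$\langle\partial^\alpha\varphi,\partial^\beta\varphi\rangle\ \text{ agrees on }D\text{ for }1\le|\alpha|,|\beta|\le q.\tag{4.1}$$

The case $q=1$ is (3.1). Assume (4.1), with $q+1<\nu$.

For $|\alpha|=q$, apply (C) to $|\partial^\alpha\varphi|^2$. Then $\langle\partial_l\partial^\alpha\varphi,\partial_m\partial^\alpha\varphi\rangle$ agrees for $l\ne m$. Its symbol is

$$\xi^\alpha\big(\xi_l\,\partial_m\partial^\alpha\varphi+\xi_m\,\partial_l\partial^\alpha\varphi\big).$$

By (A), $|\partial^\beta\varphi|^2$ agrees for every $|\beta|=q+1$. The symbol of this last expression is $2\xi^\beta\partial^\beta\varphi$. A second use of (A) gives all the products with $|\alpha|=|\beta|=q+1$.

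Products of orders $q+1$ and $q'<q$ follow by differentiating (4.1). For orders $q+1$ and $q$ we use the classical argument for Christoffel symbols [15]. Place the $2q+1$ derivatives on a circle. Let $\Delta_i$ be the difference between the two fields' values of the product in which the $q$ consecutive derivatives starting at $i$ act on one factor and the rest on the other. Differentiating (4.1) gives $\Delta_i=-\Delta_{i+q}$. After $2q+1$ steps we find $\Delta_i=0$. This completes the induction.

There are at least $n+1$ multi-indices with $1\le|\alpha|\le r$. Failure of the corresponding vectors $\partial^\alpha\varphi$ to span $\mathbb R^n$ is therefore a condition of codimension at least two. These vectors are Lipschitz in $t$, so by (D) they almost surely span at every point of every rational segment.

Near such a point, (4.1) with $q=r+1$ provides an isometry $O(t)$, of class $C^1$, with $\partial^\alpha\tilde\varphi=O\,\partial^\alpha\varphi$ for $1\le|\alpha|\le r+1$. Differentiating gives $(\partial_lO)\,\partial^\alpha\varphi=0$ for $1\le|\alpha|\le r$. So $O$ is constant and the point is settled. This proves (2.) in case (i).

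**Case (ii).** Here only two derivatives are available, and we use the finer information in (3.2). We first prove a local statement.

**(E)** *Let $\nu>2$. Let $\{\Pi_i(x)\}$ and $\{\tilde\Pi_i(x)\}$ be smooth orthogonal decompositions of the identity near $\varphi(B)$ and $\tilde\varphi(B)$, with equal ranks $r_i<d$. Suppose that on the ball $B$ each $\Pi_i\,d\varphi$ has rank $r_i$, and that each $\langle\partial_l\varphi,\Pi_i\partial_m\varphi\rangle$ agrees. Then the points of $B$ are settled.*

The hypotheses give a unique orthogonal $O(t)$ with $O\Pi_i=\tilde\Pi_iO$ and $d\tilde\varphi=O\,d\varphi$. It is a smooth function of the two fields and their first derivatives, so it is of class $C^{\rho-1}$ for all $\rho<\nu$. The antisymmetric matrix of one-forms $\omega=O^{-1}dO$ satisfies

$$\omega\wedge d\varphi=0,\qquad[\omega,\Pi_i]=O^{-1}(d\tilde\Pi_i)\,O-d\Pi_i .\tag{4.2}$$

By the second equation, the off-diagonal blocks of $\omega$ have the form $\Gamma[d\varphi]$. Here $\Gamma[u]$ is antisymmetric, has zero diagonal blocks, is linear in $u\in\mathbb R^n$, and depends smoothly on $(\varphi,\tilde\varphi,O)$. Put

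$$\Theta_i(u,v)=\Pi_i\big(\Gamma[u]v-\Gamma[v]u\big).$$

For $u=d\varphi(\xi)$ and $v=d\varphi(\eta)$, the first equation in (4.2) says that the diagonal block $\omega_i$ satisfies

$$\omega_i(\xi)\,\Pi_iv-\omega_i(\eta)\,\Pi_iu+\Theta_i(u,v)=0 .\tag{4.3}$$

Recall that a three-index tensor which is symmetric in one pair of indices and antisymmetric in another vanishes. It follows that (4.3) determines $\omega_i$. Indeed, a solution of the homogeneous equation vanishes on the kernel of the surjection $\Pi_id\varphi$, and then defines such a tensor. So $\omega$ is a smooth function of $(\varphi,\tilde\varphi,O,\nabla\varphi)$. Therefore $O$ gains one derivative and lies in $C^\rho$ for all $\rho<\nu$. The coefficients of $\Gamma$ are thus smooth enough for (B).

If $\Pi_iu=0$, the scalar product of (4.3) with $v$ eliminates $\omega_i$:

$$\langle\Theta_i(u,v),v\rangle=0 .\tag{4.4}$$

Let $e_1,\dots,e_{r_i}$ be a smooth local frame of the range $E_i$ of $\Pi_i$. For $y_1,\dots,y_d\in\mathbb R^n$, let $u(y)$ be the vector-valued determinant whose first row is $(y_l)_{l\le r_i+1}$ and whose other rows are $(\langle e_a,y_l\rangle)_{l\le r_i+1}$. It is a combination of the $y_l$, and it is orthogonal to $E_i$.

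The polynomial $\langle\Theta_i(u(y),y_1),y_1\rangle$ vanishes at $y=\nabla\varphi$ by (4.4), and therefore identically by (B). Given $u\perp E_i$ and $v$ with $\Pi_iv\ne0$, take $y_1=v$ and $y_{r_i+1}=u$, and choose the other $y_l$ so that $\Pi_iy_1,\dots,\Pi_iy_{r_i}$ are independent. Then $u(y)$ is a non-zero multiple of $u$. Thus (4.4) holds for all $u\perp E_i$ and, by continuity, all $v\in\mathbb R^n$.

In other words, for $u\perp E_i$ the map $\Theta_i(u,\cdot)$ vanishes on $E_i^\perp$ and is antisymmetric on $E_i$. Also $\Theta_i$ vanishes on $E_i\times E_i$, because $\Gamma$ has zero diagonal blocks. It follows that

$$\hat\Gamma[u]=\Gamma[u]-\sum_i\Theta_i\big((1-\Pi_i)u,\,\cdot\,\big)$$

is antisymmetric and satisfies $\hat\Gamma[u]v=\hat\Gamma[v]u$. So $\hat\Gamma=0$, and its off-diagonal part $\Gamma$ vanishes. Then (4.3) gives $\omega_i=0$, and $O$ is constant. This proves (E).

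We apply (E) to the eigenspaces of $M=(\nabla^2F)^2$, including its kernel. Let $\mathcal S$ be the exceptional algebraic set of $F$. Outside $\mathcal S$, let $\mathcal W$ be the proper analytic subset on which $M$ has fewer distinct eigenvalues than it has generically. Off $\mathcal S\cup\mathcal W$ the multiplicities are locally constant. They are less than $d$, since by (ii) the contrary condition defines a proper analytic subset.

Every ball in $D$ contains one on which (3.2) holds for the list consisting of $(F,\tilde F)$ alone. Subtracting from (3.1), we obtain the same agreement for the kernel. By (B), on a smaller ball each $\Pi_id\varphi$ has rank $\min(d,\operatorname{rank}\Pi_i)$, and likewise with tildes. The ranks of $\Pi_i$ and $\tilde\Pi_i$ are therefore equal, and (E) applies. So settled points are dense in $D$.

By compactness, at *every* $t\in D$ there is then a rigid motion $T_t$ with $\tilde F\circ T_t=F$ which carries $(\varphi,\nabla\varphi)(t)$ to $(\tilde\varphi,\nabla\tilde\varphi)(t)$. It carries the eigenspaces of $M$ to those of $\tilde M$. Hence (E) applies near each $t$ at which $\varphi(t)\notin\mathcal S\cup\mathcal W$ and all the $\Pi_id\varphi$ have full rank.

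A drop of rank has codimension $d-r_i+1\ge2$, so by (D) it almost surely occurs on no rational segment. Applying the opening remarks of this section to small balls, we see that every $t$ with $\varphi(t)\notin\mathcal S\cup\mathcal W$ is settled.

It remains to cross $\mathcal W$. A proper analytic set is locally a smooth hypersurface, except on a countable union of submanifolds of codimension at least two [16]. By (D), along rational segments $\varphi$ misses these submanifolds and $\mathcal S$. It also meets the hypersurface part transversally, almost surely. This follows from Sard's theorem for the map $(t,x)\mapsto x-\varphi(t)$ on the product of the segment and the hypersurface, since the constant mode of $\varphi$ has a density and is independent of the other modes.

Near a crossing point, then, $\varphi^{-1}(\mathcal W)$ is a $C^1$ hypersurface, with constant matrices $O_+$ and $O_-$ on its two sides. By continuity $(O_+-O_-)\nabla\varphi=0$ on it. If $O_+\ne O_-$, there is a unit vector $e$ with $\langle e,\nabla\varphi(t_a)\rangle=0$ at points $t_1,\dots,t_n$ lying on $n$ disjoint rational segments. These are $nd$ non-degenerate Gaussian conditions on the $2n-1$ parameters $(e,t_1,\dots,t_n)$. By (D) they almost surely have no solution, for any choice of the segments.

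So $O_+=O_-$, and the crossing point is settled. The null sets discarded in this section involve only $\varphi$ and $F$. This completes the proof of (2.).

## V. THREE TIMES OR FEWER

We turn to (3.). We regard $\mathsf G$ as a group of orthogonal maps of $\mathbb R^n$, with Lie algebra $\mathfrak g$. For $x\in\mathcal R$, let $\Pi(x)$ be the projection on the normal space to the orbit of $x$. The orbits in $\mathcal R$ have constant dimension, and

$$\Pi B\Pi=0\qquad(B\in\mathfrak g).\tag{5.1}$$

For matrices this says that a commutator with a diagonal matrix has zero diagonal. For vectors it says that $\langle x,Bx\rangle=0$.

The field $R\varphi$ itself need not have a law absolutely continuous with respect to (1.1). We will correct $R$ scale by scale, so that its effect becomes a rotation of the underlying noise plus a shift of finite norm. Adapted rotations and shifts of noise are familiar from path space analysis and from asymptotic couplings [17].

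Choose $\theta$ with $\max(0,d/2-1)<\theta<\min(\nu,1)$, and define $\epsilon>0$ by

$$\nu+1+\theta=s+2\epsilon .\tag{5.2}$$

Choose $\rho\in(\theta,\nu)$ with $2\rho\ge\nu+\theta$. Choose an integer $A>s+2$ with $(s+1)(s+2\epsilon)<\epsilon A$, and a number $\Lambda>A+s+d+2$.

*Separation of scales.* With a suitable constant $c$,

$$c\int_0^1r^{2s-1}(1+r^2|k|^2)^{-\Lambda}\,dr=|k|^{-2s}\big(1+O(|k|^{-2})\big).$$

Since $\sum|k|^{-4}<\infty$ for $d\le3$, Kakutani's theorem lets us replace $1/K$ by this function without changing the null sets. Cutting the integral into dyadic pieces, we write

$$\varphi=\sum_{j\ge0}\psi_j,\qquad\psi_j=Q_jW_j,\qquad\varphi_j=\sum_{i<j}\psi_i .$$

The $W_j$ are independent white noises. The operator $Q_j$ is the multiplier $q_j(k)=2^{-js}q(2^{-j}k)$. The function $q$ is even, positive and comparable to $(1+|k|)^{-\Lambda}$, and its derivatives are bounded by multiples of $q$.

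At scale $j$, let $m_l$ be the multiplier $-i\,\partial_lq_j/q_j$. It is a real antisymmetric operator of norm $O(2^{-j})$. We use the norms

$$|f|_j=\sum_{|\alpha|\le A}\frac{2^{-j|\alpha|}}{\alpha!}\,\|\partial^\alpha f\|_\infty ,$$

which are submultiplicative and decrease with $j$. Gaussian moment bounds, the Sobolev inequality at scale $2^{-j}$ and the Borel–Cantelli lemma give

$$|\psi_j|_j+2^j|m_l\psi_j|_j\le C2^{-j\rho},\qquad|\varphi_j|_j\le C .\tag{5.3}$$

From now on $C$ may be random. It is almost surely finite and does not depend on $j$.

*The corrected rotation.* Fix $R$, a compact set $E$ containing the support of $\nabla R$, an open set $\mathcal V$ with compact closure in $\mathcal R$, and an integer $J$. Start from $R_J=R$. Given $R_j$, put $B_l=R_j^{-1}\partial_lR_j$, and let $\bar B_l$ be its convolution with a smooth bump of radius $2^{-j}$. With $\Pi=\Pi(\varphi_j)$, define the symmetric matrices

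$$M_l=\bar B_l\Pi-\Pi\bar B_l .$$

By (5.1), $\Pi(\bar B_l+M_l)=0$, so the range of $\bar B_l+M_l$ is tangent to the orbit. We may therefore define $b_j(t)\in\mathfrak g$ as the solution of least norm of

$$b_j\,\varphi_j=\sum_l(\bar B_l+M_l)\,m_l\psi_j ,\tag{5.4}$$

and we set $R_{j+1}=R_je^{b_j}$.

This solution is bilinear in $\bar B_l$ and $m_l\psi_j$, with coefficients smooth in $\varphi_j\in\mathcal R$. To define the recursion for all samples, we multiply these coefficients and $\Pi$ by a cutoff in $C_c^\infty(\mathcal R)$ equal to one on $\mathcal V$. All the $\bar B_l$ are supported within distance $2^{1-J}$ of $E$. So (5.4) holds exactly on the event $\Omega_J$ that $\varphi_j\in\mathcal V$ on this neighborhood for every $j\ge J$. If $\varphi(E)\subset\mathcal V$, then $\Omega_J$ occurs for all large $J$.

By (5.3), $|b_j|_j\le C2^{-j(1+\rho)}\|\nabla R_j\|_\infty$. Hence

$$\|\nabla R_{j+1}\|_\infty\le(1+C2^{-j\rho})\|\nabla R_j\|_\infty,$$

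and these norms stay bounded. Since also $|R_{j+1}|_{j+1}\le|R_j|_j\,e^{|b_j|_j}$, we obtain, with $C$ independent of $J$,

$$|R_j|_j\le C,\qquad|b_j|_j+|R_{j+1}-R_j|_j\le C2^{-j(1+\rho)} .\tag{5.5}$$

Thus $R_j$ converges to a map $R_\infty$ with $\|R_\infty-R\|_{C^1}\le C2^{-J\rho}$. Moreover $\nabla R_j$, $B_l$ and $M_l$ are bounded in $C^{\rho'}$ for some $\rho'>\theta$, and hence in the Sobolev space $H^\theta$.

*Rotating the noise.* The operator $\mathcal A=\frac12\sum_l(M_lm_l+m_lM_l)$ is antisymmetric, with norm $O(2^{-j})$. So $R_je^{\mathcal A}$ is an orthogonal operator on $L^2$ which depends only on $W_0,\dots,W_{j-1}$. Given these noises,

$$\tilde\psi_j=Q_jR_je^{\mathcal A}W_j$$

has the same law as $\psi_j$. For $j<J$ we put $\tilde\psi_j=\psi_j$.

We compute $\tilde\psi_j$ by commuting $Q_j$ to the right. For multiplication by a function $G$, the commutator $[Q_j,G]$ has Fourier matrix $\hat G(p)\,(q_j(k+p)-q_j(k))$. With $x=2^{-j}|p|$, Taylor's formula gives

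$$\sum_k|q_j(k+p)-q_j(k)|^2\le C2^{-2j\nu}\min(1,x^2),$$

$$\sum_k|q_j(k+p)-q_j(k)-p\cdot\nabla q_j(k)|^2\le C2^{-2j\nu}\min(x^2,x^4).$$

The first bound holds also for $2^j\nabla q_j$. It follows that each of the operators

$$[Q_j,R_j]-\sum_lR_jB_lQ_jm_l,\qquad[Q_j,M_l]\,m_l,\qquad[Q_jm_l,M_l]$$

has Hilbert–Schmidt norm $O(2^{-j(\nu+1+\theta)})$. We also have $\|Q_j\|_{HS}\le C2^{-j\nu}$ and $\|B_l-\bar B_l\|_\infty\le C2^{-j\theta}$. Expanding $e^{\mathcal A}$ to first order, we find

$$Q_jR_je^{\mathcal A}=R_j\Big[Q_j+\sum_l(\bar B_l+M_l)\,m_lQ_j\Big]+O_{HS}\big(2^{-j(\nu+1+\theta)}\big).\tag{5.6}$$

On the other hand, (5.3) and (5.5) give, uniformly in $t$,

$$R_{j+1}\varphi_{j+1}-R_j\varphi_j=R_j(\psi_j+b_j\varphi_j)+O\big(2^{-j(1+2\rho)}\big).\tag{5.7}$$

On $\Omega_J$, equation (5.4) says that the main term of (5.6), applied to $W_j$, is the main term of (5.7). Put

$$e_j=R_{j+1}\varphi_{j+1}-R_j\varphi_j-\tilde\psi_j\quad(j\ge J),\qquad e_{J-1}=R\varphi_J-\varphi_J .$$

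The remainder in (5.6) is independent of $W_j$. By Chebyshev's inequality and the Borel–Cantelli lemma, its action on $W_j$ eventually has norm at most $j$ times its Hilbert–Schmidt norm. With (5.2), this gives $\|e_j\|_2\le Cj\,2^{-j(s+2\epsilon)}$ on $\Omega_J$. Each of the three terms of $e_j$ has $H^A$ norm at most $C2^{jA}$. By interpolation and the choice of $A$,

$$\|e_j\|_2+2^{-j(s+1)}\|e_j\|_{H^{s+1}}\le C2^{-j(s+\epsilon)}\quad\text{on }\Omega_J .\tag{5.8}$$

Here $C$ may depend on $J$, so as to include $e_{J-1}$.

*Absorbing the errors.* We pass each error on to later scales. Write $e_j=\sum_{i>j}e_{j,i}$, where $e_{j,j+1}$ contains the modes $|k|\le2^{j+1}$, and $e_{j,i}$ for $i>j+1$ contains the modes $2^{i-1}<|k|\le2^i$. By (5.8),

$$\|Q_i^{-1}e_{j,i}\|_2\le C2^{is}\|e_{j,i}\|_2\le C\,2^{-(i-j)}\,2^{-j\epsilon}.$$

The trigonometric polynomial $h_i=\sum_{J-1\le j<i}e_{j,i}$ depends only on $W_0,\dots,W_{i-1}$. On $\Omega_J$ we have

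$$R_\infty\varphi=\sum_i(\tilde\psi_i+h_i),\qquad\sum_i\|Q_i^{-1}h_i\|_2^2<\infty .\tag{5.9}$$

For an integer $L$, let $h_i^L=h_i$ as long as $\sum_{i'\le i}\|Q_{i'}^{-1}h_{i'}\|_2^2\le L$, and $h_i^L=0$ afterwards. The products of the conditional Cameron–Martin densities which remove the shifts $h_i^L$ form a martingale with second moment at most $e^L$. Its limit is strictly positive. Under the equivalent measure so defined, the sequence $(\tilde\psi_i+h_i^L)$ has the law of $(\psi_i)$. Its sum therefore belongs to $\mathcal G$ almost surely.

By (5.9), on $\Omega_J$ we have $h^L=h$ for some $L$. Hence $R_\infty\varphi\in\mathcal G$ almost surely on $\Omega_J$.

Finally, let $E$ range over finite unions of rational cubes, $\mathcal V$ over an exhaustion of $\mathcal R$, and $R$ over a countable $C^1$-dense set of smooth maps whose gradient is supported in $E$. Only countably many null sets arise. Since $R_\infty\to R$ in $C^1$ as $J\to\infty$, we obtain (3.).

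## Appendix

We deduce (1.) from case (ii) of (2.). The function $F(x)=\operatorname{Tr}a(x)$ is analytic on hermitean matrices. Let $x$ have simple eigenvalues $\lambda_i$ with projectors $P_i$. Second order perturbation theory shows that $\nabla^2F$ has the eigenvalue $a''(\lambda_i)$ on the line through $P_i$. On the real plane of $(i,j)$ off-diagonal elements it has the eigenvalue

$$\frac{a'(\lambda_i)-a'(\lambda_j)}{\lambda_i-\lambda_j}.\tag{A.1}$$

Since $a'$ is not affine, the square of each of these analytic functions depends on every $\lambda$ appearing in it. No two of them involve the same set of $\lambda$'s. So for generic $x$ the squares are non-zero and distinct. Thus $F$ is an observable, and the eigenvalues of $(\nabla^2F)^2$ generically have multiplicity one or two. Likewise $\tilde F=\operatorname{Tr}\tilde a$ is an observable.

By (2.), $\tilde N=N$, and (1.4) holds with $Tx=Ox+x_0$ for an orthogonal $O$. For generic $x$, $O$ carries the one-dimensional eigenspaces of $(\nabla^2F)^2(x)$ to those of $(\nabla^2\tilde F)^2(Tx)$. So it carries each $P_i$ to plus or minus an eigenprojector of $Tx$. By continuity and the connectedness of projective space, one of $\pm O$ maps all rank one projectors to rank one projectors. It preserves $\operatorname{Tr}PP'$.

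Wigner's theorem [18] states that such a map is conjugation by a unitary or antiunitary operator. Then $Ox$ and $Ox+x_0$ have the same eigenprojectors for generic $x$. So $x_0$ commutes with every matrix and is a scalar $c$. This gives (1.3). Evaluating $\tilde F\circ T=F$ on scalar matrices gives $\tilde a(\pm x+c)=a(x)$.
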